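\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\sig}{\mathcal{S}}
\newcommand{\ty}{\mathtt{type}}
\newcommand{\fn}[1]{\mathsf{#1}}
\newcommand{\pr}[1]{\mathit{#1}}
\newcommand{\cons}{\mathbin{::}}
\newcommand{\tw}[1]{\langle #1\rangle}
\newcommand{\den}[1]{[\![#1]\!]}
\newcommand{\transl}[1]{\ulcorner #1\urcorner}
\DeclareMathOperator{\nf}{nf}
\DeclareMathOperator{\code}{code}
\DeclareMathOperator{\shape}{shape}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\cost}{cost}
\allowdisplaybreaks

\title{Sound and Complete Proof-relevant Horn Clauses\\ for Refinement in LF, with Bounds on Proof Terms}
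\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Refinement is the task of filling in the missing types and terms of a dependently typed expression.
Farka, Komendantskaya and Hammond translated refinement in LF to first-order Horn clauses and proved the translation sound for solvable problems.
We give a new translation for which, over any well-formed signature, successful resolution traces are in bijection with solutions.
Equality of types is checked by evaluation followed by first-order unification.
We also bound the traces. If the solved problem and its signature have size $n$, and their arguments and abstractions have order at most $r\ge 1$, then the trace has length at most an $(r-1)$-fold exponential of $O(n^4)$.
The bound is polynomial for $r=1$, which covers normal terms over second-order signatures and contexts.
The number of exponentials is optimal among polynomial-size translations that return the normal form of the inferred type.
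\end{abstract}

\section{Introduction}\label{sec:intro}

A typing rule without side conditions is, almost literally, a Horn clause.
This observation links type inference to logic programming, from the use of unification in ML \cite{Milner} to the view of type class dictionaries as proof terms of resolution \cite{FuK}.
Dependent types make the link harder to maintain. The rule for application becomes
\[
\frac{\Gamma\vdash M:\Pi x{:}A.B\qquad \Gamma\vdash N:A'\qquad A\approx A'}{\Gamma\vdash M\,N:B\{N/x\}}
\]
and its last premise asks for $\beta\eta$-equality of expressions with binders.

Farka, Komendantskaya and Hammond \cite{FKH} showed that one can nevertheless stay within first-order logic.
They translate a \emph{refinement problem}, that is, an LF term with metavariables for missing types and terms, to a Horn clause program and a goal.
Their main result \cite[Theorem~2]{FKH} says that, provided the problem has a solution, an answer computed by proof-relevant resolution can be refined further into one.
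It does not say that success implies solvability, that every solution is found, or how long a successful computation can be.

Complete methods are known outside this setting. They use higher-order hereditary Harrop formulae, where $\beta\eta$-equality is built into the logic \cite{FeltyMiller,SBN}, or dedicated search procedures \cite{DowekSynth,Munoz,NA}.
In this paper we show that plain first-order resolution, with 32 fixed clauses and two facts per constant, computes exactly the solutions and computes each of them once.
We also bound the number of steps, counting all the work spent on substitution and equality.

\subsection*{Overview of Results by Means of an Example}

Take the signature
\[
\begin{array}{lll}
\iota:\ty, & q:\iota\to\iota\to\iota, & c:\Pi f{:}\iota\to\iota.\;p\,(l\,f),\\
p:\iota\to\ty,\quad & l:(\iota\to\iota)\to\iota,\quad & e:p\,(l\,(\lambda x{:}\iota.\,q\,x\,x))\to\iota,
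\end{array}
\]
and the refinement problem
\begin{equation}\label{eq:run}
e\,(c\,(\lambda x{:}{?_A}.\,{?_b})).\tag{I}
\end{equation}
One solution is ${?_A}=\iota$ and ${?_b}=q\,x\,x$.
The choice ${?_b}=x$ also has type $\iota$, but it is not a solution, because the value of $?_b$ enters the type that is compared with the domain of $e$.

The obvious way to compare two types is to compute their normal forms with de Bruijn indices.
This takes exponentially many steps even for signatures like the one above and even if subterms are shared, since copies of a term under different binders receive different indices (Theorem~\ref{thm:lower}).
We instead name a bound variable by the \emph{shape} of its scope, the syntax tree with all leaves blanked out.
In $\lambda x.\,q\,x\,x$ the variable is named by $(\bullet\,\bullet)\,\bullet$.
Equal normal forms are then identical first-order terms, and moving a term under a binder does not change it.

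The name is needed to evaluate the scope, but it is known only after the scope has been evaluated.
A logic variable resolves this circularity: evaluation runs with the name unbound, and unification supplies it at the end.
The idea adapts the circular naming of Axelsson and Claessen \cite{AC} to resolution.

\subsection*{Contributions}

Let $\exp_0(x)=x$ and $\exp_{k+1}(x)=2^{\exp_k(x)}$. For a new translation, and for every well-formed signature, we prove the following.
\begin{enumerate}
\item Every computed answer is a solution as it stands, with no assumption of solvability. Every solution is computed by exactly one trace and can be read off its proof term (Theorem~\ref{thm:main}).
\item That trace has at most $\exp_{r-1}(Cn^4)$ steps. Here $C$ is an absolute constant, $n$ is the size of the signature and the solved problem, and $r\ge1$ bounds the order of their arguments and abstractions (Theorem~\ref{thm:upper}).
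\item No polynomial-size translation that returns the normal form of the inferred type can use fewer exponentials. For $r=1$, none that returns it with de Bruijn indices has traces of polynomial length (Theorem~\ref{thm:lower}).
\end{enumerate}
The bounds concern a successful trace, not the search for one; solvability is undecidable (cf.\ \cite{DowekUndec}).

Section~\ref{sec:lf} recalls nameless LF and Section~\ref{sec:ref} defines the translation.
Section~\ref{sec:main} proves soundness and completeness, and Section~\ref{sec:bounds} proves the bounds.
Sections~\ref{sec:rel} and~\ref{sec:concl} review related work and conclude.

\section{Nameless LF}\label{sec:lf}

As in \cite{FKH}, we use LF \cite{HHP} in the form given by Harper and Pfenning \cite{HP}, with de Bruijn indices $i\in\mathbb N$. Examples are written with names where this is clearer.

\begin{definition}[Nameless LF]
Kinds, types and terms are given by
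\[
K::=\ty\mid\Pi A.K,\qquad A,B::=a\mid A\,M\mid\Pi A.B,\qquad M,N::=c\mid i\mid\lambda A.M\mid M\,N.
\]
A \emph{signature} $\sig$ is a list of declarations $c:A$ and $a:K$ of distinct constants.
A \emph{context} is a list of types, built from $\fn{nil}$ and $\cons$, with the newest entry first.
\end{definition}

We use the standard capture-avoiding operations: $X{\uparrow}$ raises the free indices of $X$ by one, and $X\{N\}$ replaces the free index $0$ by $N$ and lowers the others.
In the \emph{size} $|X|$, an index $i$ counts $i+1$ and any other constructor or constant counts $1$. The size of a signature or context is the sum of the sizes of its types and kinds.

\begin{definition}[Erasure]
\emph{Simple types} are $\sigma,\tau::=o\mid\sigma\to\tau$, with $\ord(o)=0$ and $\ord(\sigma\to\tau)=\max(\ord(\sigma)+1,\ord(\tau))$.
Put $\ty^-=a^-=(A\,M)^-=o$ and $(\Pi A.Y)^-=A^-\to Y^-$.

Simple typing $\Delta\vdash X:\tau$, for a list $\Delta$ of simple types, is as follows.
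A constant has the erasure of its declared type or kind. Indices, applications and abstractions are typed as usual, where $\lambda A$ requires $A:o$ and binds a variable of type $A^-$.
Finally $\ty:o$, and $\Delta\vdash\Pi A.Y:o$ if $\Delta\vdash A:o$ and $A^-\cons\Delta\vdash Y:o$.
\end{definition}

Restoring names and dropping the annotations of abstractions turns a simply typed expression into a simply typed $\lambda$-term, in which $\Pi x{:}A.B$ behaves as a constant applied to $A$ and $\lambda x.B$.
We call such terms \emph{named expressions}, and write $\nf(t)$ for the $\beta$-normal $\eta$-long form of $t$.
Two types are \emph{convertible}, $A\approx B$, if their normal forms agree up to renaming of bound variables.
This is the relation computed by the algorithmic equality of \cite{HP}, which is shown there to coincide with definitional equality on well-formed types.

\begin{figure}[t]
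\[
\frac{c:A\in\sig}{\Gamma\vdash c:A}\qquad
\frac{a:K\in\sig}{\Gamma\vdash a:K}\qquad
\frac{}{A\cons\Gamma\vdash 0:A{\uparrow}}\qquad
\frac{\Gamma\vdash i:A}{B\cons\Gamma\vdash i+1:A{\uparrow}}
\]
\[
\frac{\Gamma\vdash A:\ty\quad A\cons\Gamma\vdash M:B}{\Gamma\vdash\lambda A.M:\Pi A.B}\qquad
\frac{\Gamma\vdash A:\ty\quad A\cons\Gamma\vdash B:\ty}{\Gamma\vdash\Pi A.B:\ty}
\]
\[
\frac{\Gamma\vdash X:\Pi A.Y\quad\Gamma\vdash N:A'\quad A\approx A'}{\Gamma\vdash X\,N:Y\{N\}}
\]
\caption{Well-formedness of terms and types; $X$ is a term or a type}\label{fig:lf}
\end{figure}

Figure~\ref{fig:lf} lists the typing rules.
A context is \emph{well-formed} if each entry has kind $\ty$ in the list behind it.
A signature is well-formed if, over the earlier declarations, each declared type has kind $\ty$ in the empty context and the domains of each declared kind form a well-formed context.
From now on $\sig$ is well-formed, and we write $\Gamma\vdash X:Y$ only for well-formed $\Gamma$.
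The rules are syntax-directed, so $Y$ is determined by $\Gamma$ and $X$.

\begin{lemma}\label{lem:erase}
If $\Gamma\vdash X:Y$, then $\Gamma^-\vdash X:Y^-$ and $\Gamma^-\vdash Y:o$.
\end{lemma}
\begin{proof}
By induction on the derivation, including those for the signature and context. Shifting and substitution preserve erasures and simple typing. Also $A\approx A'$ implies $A^-=A'^-$, because normalisation leaves the $\Pi$-structure of a type intact.
\end{proof}

\begin{definition}[Rank]
An \emph{argument} is the right-hand side $N$ of an application $X\,N$. The \emph{rank} of a simply typed triple $(\sig,\Gamma,M)$ is the least $r\ge1$ such that every argument and every abstraction occurring in $\sig$, $\Gamma$ or $M$ has a simple type of order at most $r$.
\end{definition}

For instance, the rank is $1$ if the triple is $\beta$-normal, all constants and context entries have order at most $2$, and the leading abstractions of $M$ have been moved into $\Gamma$. The signature of first-order logic in \cite{HHP} has order $2$.

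\section{Refinement in Nameless LF}\label{sec:ref}

We first state the problem, then describe two representations of types, and finally give the program and the goal.

\subsection{Refinement Problem}

\begin{definition}[Refinement Problem]
Extend types with metavariables $?_A,?_B,\dots$ and terms with metavariables $?_a,?_b,\dots$.
A \emph{refinement problem} is a pair $(\Gamma,M)$ of a context and a term in the extended syntax.
A \emph{solution} $\rho$ assigns a metavariable-free type or term, as appropriate, to each metavariable of $\Gamma$ and $M$, so that $\rho\Gamma$ is well-formed and $\rho\Gamma\vdash\rho M:A$ for some $A$.
\end{definition}

As in \cite{FKH}, $\rho$ acts by textual replacement, and a metavariable may occur several times. Solutions are compared literally, not up to conversion.

\begin{example}\label{ex:prob}
The nameless form of \eqref{eq:run} is $(\fn{nil},\;e\,(c\,(\lambda{?_A}.{?_b})))$. The assignment ${?_A}\mapsto\iota$, ${?_b}\mapsto q\,0\,0$ is a solution, and the solved problem has rank $1$.
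\end{example}

We identify expressions with first-order terms.
A constant is $\fn{con}(c)$, an index is $\fn{var}(I)$ for a numeral $I$ built from $0$ and $\fn s$, and $\lambda A.M$, $\Pi A.B$ and $X\,N$ stand for $\fn{lam}(A,M)$, $\fn{pi}(A,B)$ and $\fn{app}(X,N)$.
Metavariables are logic variables. The logic is unsorted, so we shall have to show that they never receive meaningless values.

\subsection{Delayed Types and Codes}

The program does not carry out shifts and substitutions. It records them, in the manner of the $\lambda\upsilon$-calculus \cite{Lescanne}.

\begin{definition}[Delayed Types]
\emph{Delayed types} are given by
\[
T::=A\mid\Pi A.T\mid T[\varphi],\qquad\qquad \varphi::=\fn{sub}\,N\mid\fn{sh}\mid\fn{up}\,\varphi,
\]
and delayed kinds likewise, with $K$ as the first alternative. The type or kind $\overline T$ is obtained by executing the substitutions.
Here $\fn{sub}\,N$ acts as $\{N\}$ and $\fn{sh}$ as $\uparrow$, while $\fn{up}\,\varphi$ fixes $0$ and sends $i+1$ to $\varphi(i){\uparrow}$.

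Simple typing extends as follows. We have $\Delta\vdash T[\varphi]:o$ if $\Delta\vdash\varphi:\Delta'$ and $\Delta'\vdash T:o$. Further, $\Delta\vdash\fn{sub}\,N:\sigma\cons\Delta$ if $\Delta\vdash N:\sigma$; always $\sigma\cons\Delta\vdash\fn{sh}:\Delta$; and $\sigma\cons\Delta\vdash\fn{up}\,\varphi:\sigma\cons\Delta'$ if $\Delta\vdash\varphi:\Delta'$.
\end{definition}

Normal forms are represented by codes. We let every named variable carry a simple type and a \emph{label}, which is a ground first-order term. For each type and label there are infinitely many variables.

\begin{definition}[Shapes and Codes]
Let $u$ be a named expression. Write its applications, abstractions and products with the symbols $\fn{app}(-,-)$, $\fn{abs}(-)$ and $\fn{pi}(-,-)$.
The term $\shape(u)$ has $\bullet$ at every leaf. The term $\code(u)$ has $\fn{con}(c)$ for a constant $c$, the label of $x$ for a free variable $x$, and $\fn{bv}(\shape(v))$ for a variable whose binder has scope $v$.
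\end{definition}

\begin{lemma}\label{lem:code}
Suppose that the free variables of $u$ and $v$ have pairwise distinct labels of the form $\fn{fv}(-)$. Then $\code(u)=\code(v)$ if and only if $u$ and $v$ agree up to renaming of bound variables.
\end{lemma}
\begin{proof}
Renaming does not affect the code. Conversely, the code determines the shape of every scope, by replacing the subterms headed by $\fn{con}$, $\fn{fv}$ or $\fn{bv}$ with $\bullet$.
The scopes that contain a given leaf are strictly nested, so their shapes differ. Hence a leaf $\fn{bv}(S)$ identifies its binder. The other leaves identify their constant or free variable.
\end{proof}

\subsection{From a Refinement Problem to a Logic Program}

In the clauses below, capital letters and $\sigma,\tau,\varphi$ are logic variables. Every clause has its own proof-term symbol; we display only those to which we refer.

\begin{definition}[Fixed Clauses]\label{def:pe}
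The program $P_e$ has three groups of clauses. The first follows Figure~\ref{fig:lf}. Its last clause is present once for $\mathbf p=\pr{term}$ and once for $\mathbf p=\pr{type}$.
\begin{align*}
\kappa_{\rm nil}:\ &\pr{ctx}(\fn{nil})\\
\kappa_{\rm cons}:\ &\pr{ctx}(A\cons\Gamma)\leftarrow\pr{ctx}(\Gamma)\land\pr{proper}(\Gamma,A)\\
\kappa_{\rm proper}:\ &\pr{proper}(\Gamma,A)\leftarrow\pr{type}(\Gamma,A,K)\land\pr{er}(K,o)\\
\kappa_0:\ &\pr{term}(A\cons\Gamma,\fn{var}(0),A[\fn{sh}])\\
\kappa_{\fn s}:\ &\pr{term}(B\cons\Gamma,\fn{var}(\fn s\,I),T[\fn{sh}])\leftarrow\pr{term}(\Gamma,\fn{var}(I),T)\\
\kappa_\lambda:\ &\pr{term}(\Gamma,\lambda A.M,\Pi A.T)\leftarrow\pr{proper}(\Gamma,A)\land\pr{term}(A\cons\Gamma,M,T)\\
\kappa_\Pi:\ &\pr{type}(\Gamma,\Pi A.B,\ty)\leftarrow\pr{proper}(\Gamma,A)\land\pr{proper}(A\cons\Gamma,B)\\
\kappa_{\mathbf p\text{-elim}}:\ &\mathbf p(\Gamma,X\,N,U[\fn{sub}\,N])\leftarrow\mathbf p(\Gamma,X,T)\land\pr{term}(\Gamma,N,T')\land{}\\*
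&\qquad\pr{split}(T,D,U)\land\pr{norm}(\Gamma,D,V)\land\pr{norm}(\Gamma,T',V)
\end{align*}
The second group decomposes products and computes erasures.
\begin{align*}
&\pr{split}(\Pi A.T,A,T) &&\pr{er}(\ty,o)\qquad\pr{er}(\fn{con}(C),o)\qquad\pr{er}(A\,M,o)\\
&\pr{split}(T[\varphi],D[\varphi],U[\fn{up}\,\varphi])\leftarrow\pr{split}(T,D,U) &&\pr{er}(\Pi A.T,\sigma\to\tau)\leftarrow\pr{er}(A,\sigma)\land\pr{er}(T,\tau)\\
& &&\pr{er}(T[\varphi],\tau)\leftarrow\pr{er}(T,\tau)
\end{align*}
The third group computes codes, using normalisation by evaluation \cite{BS}. The predicates $\pr{ev}$ and $\pr{evs}$ evaluate in an environment $E$, $\pr{ap}$ applies a value, and $\pr{rd}$ reads a value back.
\begin{align*}
&\pr{norm}(\Gamma,T,V)\leftarrow\pr{env}(\Gamma,E)\land\pr{ev}(E,T,V)\\
&\pr{env}(\fn{nil},\fn{nil})\\
&\pr{env}(A\cons\Gamma,\fn{val}(\tau,\fn{fv}(\Gamma),\bullet)\cons E)\leftarrow\pr{er}(A,\tau)\land\pr{env}(\Gamma,E)\\[3pt]
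&\pr{ev}(V\cons E,\fn{var}(0),V)\\
&\pr{ev}(W\cons E,\fn{var}(\fn s\,I),V)\leftarrow\pr{ev}(E,\fn{var}(I),V)\\
&\pr{ev}(E,\lambda A.M,\fn{clo}(E,M))\\
&\pr{ev}(E,X\,N,V)\leftarrow\pr{ev}(E,X,F)\land\pr{ev}(E,N,W)\land\pr{ap}(F,W,V)\\
&\pr{ev}(E,\Pi A.T,\fn{val}(o,\fn{pi}(C,C'),\fn{pi}(S,S')))\leftarrow\pr{er}(A,\sigma)\land\pr{ev}(E,A,\fn{val}(o,C,S))\land{}\\*
&\qquad\pr{ev}(\fn{val}(\sigma,\fn{bv}(S'),\bullet)\cons E,T,\fn{val}(o,C',S'))\tag{II}\label{cl:pi}\\
&\pr{ev}(E,T[\varphi],V)\leftarrow\pr{evs}(E,\varphi,E')\land\pr{ev}(E',T,V)\\[3pt]
&\pr{evs}(E,\fn{sub}\,N,W\cons E)\leftarrow\pr{ev}(E,N,W)\\
&\pr{evs}(W\cons E,\fn{sh},E)\\
&\pr{evs}(W\cons E,\fn{up}\,\varphi,W\cons E')\leftarrow\pr{evs}(E,\varphi,E')\\[3pt]
&\pr{ap}(\fn{clo}(E,M),W,V)\leftarrow\pr{ev}(W\cons E,M,V)\\
&\pr{ap}(\fn{val}(\sigma\to\tau,C,S),W,\fn{val}(\tau,\fn{app}(C,C'),\fn{app}(S,S')))\leftarrow\pr{rd}(\sigma,W,C',S')\\[3pt]
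&\pr{rd}(o,\fn{val}(o,C,S),C,S)\\
&\pr{rd}(\sigma\to\tau,F,\fn{abs}(C),\fn{abs}(S))\leftarrow\pr{ap}(F,\fn{val}(\sigma,\fn{bv}(S),\bullet),V)\land\pr{rd}(\tau,V,C,S)\tag{III}\label{cl:rd}
\end{align*}
\end{definition}

Clauses \eqref{cl:pi} and \eqref{cl:rd} are the circular ones: the shape that names the variable is also a result of the body.
There is no equality predicate. Convertibility is expressed by the repeated variable $V$ in $\kappa_{\mathbf p\text{-elim}}$.

\begin{definition}[Refinement Program and Goal]
The program $P_\sig$ extends $P_e$ with the following facts, for each $c:A$ and each $a:K$ in $\sig$:
\begin{align*}
&\kappa_c:\pr{term}(\Gamma,\fn{con}(c),A), &&\pr{ev}(E,\fn{con}(c),\fn{val}(A^-,\fn{con}(c),\bullet)),\\
&\kappa_a:\pr{type}(\Gamma,\fn{con}(a),K), &&\pr{ev}(E,\fn{con}(a),\fn{val}(K^-,\fn{con}(a),\bullet)).
\end{align*}
Only $\Gamma$ and $E$ are variables in these facts. The goal of a problem $(\Gamma,M)$, with $T$ and $V$ fresh, is
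\[
G_{\Gamma,M}\;=\;\pr{ctx}(\Gamma)\land\pr{term}(\Gamma,M,T)\land\pr{norm}(\Gamma,T,V).
\]
\end{definition}

Both have linear size, and both are defined whether or not the problem is solvable.

\begin{example}\label{ex:goal}
For the solution of Example~\ref{ex:prob}, the argument of $e$ receives the delayed type $(p\,(l\,0))[\fn{sub}\,(\lambda\iota.\,q\,0\,0)]$. This type and the domain of $e$ both have the code
\[
p\,\bigl(l\;\fn{abs}(q\;\fn{bv}(S)\;\fn{bv}(S))\bigr),\qquad\text{where }S=(\bullet\,\bullet)\,\bullet.
\]
\end{example}

\section{Proof-Relevant Resolution, Soundness and Completeness}\label{sec:main}

\begin{definition}[Proof-Relevant Resolution]
A \emph{derivation} of a ground atom is a finite tree of ground clause instances, in which the children of a node derive the atoms of its body.
Its \emph{proof term} $\delta$ is the corresponding tree of clause names, and $|\delta|$ is the number of nodes. For a conjunction we take tuples.
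A \emph{trace} is a run of SLD-resolution, with most general unifiers and a fixed selection rule. A successful trace computes an answer substitution and records the proof term formed by the clauses that it uses \cite{FuK}.
\end{definition}

The next lemma is the usual lifting property \cite{Lloyd}, stated for a single proof term.

\begin{lemma}\label{lem:lift}
A successful trace for $G$ records $\delta$ if and only if some ground instance of $G$ has a derivation with proof term $\delta$. The trace is then unique and has $|\delta|$ steps. If its answer is $\theta$, the ground instances of $G$ derived with $\delta$ are exactly the ground instances of $\theta G$.
\end{lemma}
\begin{proof}
Rename the clauses of $\delta$ apart, and equate every goal or body atom with the head of the clause that $\delta$ assigns to it. The ground solutions of these equations are the derivations with proof term $\delta$.
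A trace that records $\delta$ solves the equations one per step, in the order fixed by the selection rule. It succeeds exactly when they are unifiable, and computes a most general unifier.
\end{proof}

It therefore suffices to study derivations. We write $\pr{pred}(\vec x)\Downarrow\vec y$ when, among all ground atoms $\pr{pred}(\vec x,\vec z)$ with the given inputs $\vec x$, there is exactly one derivation, and it has $\vec z=\vec y$.

\begin{lemma}\label{lem:split}
Let $T$ be a delayed type or kind with $\Delta\vdash T:o$. Then $\pr{er}(T)\Downarrow\overline T^{\,-}$. If $\overline T$ is not a product, no atom $\pr{split}(T,D,U)$ is derivable. Otherwise $\pr{split}(T)\Downarrow(D,U)$, where $\overline T=\Pi\overline D.\overline U$, $\Delta\vdash D:o$ and $\overline D^{\,-}\cons\Delta\vdash U:o$.
\end{lemma}
\begin{proof}
By induction on $T$. A substitution $\varphi$ changes neither the outer constructor nor the erasure of a type or kind, and it acts on the scope of a product as $\fn{up}\,\varphi$.
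\end{proof}

We verify the evaluator by a logical relation that includes uniqueness of derivations.

\begin{definition}[Realisation]
Let $V$ be a ground term and $t$ a named expression of simple type $\tau$. We define $V\Vdash t$ by recursion on $\tau$.
\begin{itemize}
\item At $o$, it means that $V=\fn{val}(o,\code(\nf t),\shape(\nf t))$.
\item At $\sigma\to\tau'$, it means that whenever $W\Vdash u$ at $\sigma$, we have $\pr{ap}(V,W)\Downarrow V'$ with $V'\Vdash t\,u$.
\end{itemize}
A \emph{value} of type $\tau$ is a term that realises some expression of type $\tau$.
An expression $t:\tau$ is \emph{neutral} if it is a constant or variable applied to zero or more long normal forms. Its \emph{neutral value} is $\fn{val}(\tau,\code(t),\shape(t))$.
\end{definition}

By induction on $\tau$, realisation is invariant under $\beta\eta$-conversion of $t$.

\begin{lemma}[Reading Back]\label{lem:rd}
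\textup{(a)} If $V\Vdash t$ at $\tau$, then $\pr{rd}(\tau,V)\Downarrow(\code(\nf t),\shape(\nf t))$.
\textup{(b)} A neutral expression of type $\tau$ is realised by its neutral value.
\end{lemma}
\begin{proof}
By simultaneous induction on $\tau$. Both claims are immediate at $o$. Let $\tau=\sigma\to\tau'$.

(a) Only clause \eqref{cl:rd} applies. Consider any ground choice of $S$, and take a fresh variable $x:\sigma$ with label $\fn{bv}(S)$.
By (b), $\fn{val}(\sigma,\fn{bv}(S),\bullet)\Vdash x$. So the $\pr{ap}$ atom has a unique derivation, and its result realises $t\,x$.
By (a) at $\tau'$, reading this result back has the unique outcome $(\code(u),\shape(u))$, where $u=\nf(t\,x)$.
Now $\shape(u)$ does not depend on the choice of $x$, and hence not on $S$. The body is therefore derivable for exactly one $S$, namely $\shape(u)$, and then in exactly one way.
For this $S$ the label of $x$ is $\fn{bv}(\shape(u))$. Thus $\fn{abs}(\code(u))$ and $\fn{abs}(S)$ are the code and shape of $\lambda x.u=\nf(t)$.

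(b) Let $t$ be neutral and $W\Vdash u$ at $\sigma$. Only the second clause for $\pr{ap}$ applies. By (a) at $\sigma$ it yields, in exactly one way, the neutral value of $t\,(\nf u)$. By (b) at $\tau'$ this value realises $t\,u$.
\end{proof}

For a list $\vec t$ of named expressions, let $\den X\vec t$ be the named expression obtained from $\overline X$ by putting $t_i$ for the free index $i$. Then $\den{T[\varphi]}\vec t=\den T(\varphi\vec t\,)$, where
\[
(\fn{sub}\,N)\,\vec t=\den N\vec t\cons\vec t,\qquad \fn{sh}\,(u\cons\vec t\,)=\vec t,\qquad(\fn{up}\,\varphi)(u\cons\vec t\,)=u\cons\varphi\vec t.
\]

\begin{lemma}[Evaluation]\label{lem:ev}
Let the list $E$ realise $\vec t$ entrywise, at the types $\Delta$.
If $X$ is a term, a type or a delayed type and $\Delta\vdash X:\tau$, then $\pr{ev}(E,X)\Downarrow V$ with $V\Vdash\den X\vec t$.
If $\Delta\vdash\varphi:\Delta'$, then $\pr{evs}(E,\varphi)\Downarrow E'$, where $E'$ realises $\varphi\vec t$.
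\end{lemma}
\begin{proof}
By simultaneous induction on $X$ and $\varphi$. In each case one clause applies.
Constants are covered by Lemma~\ref{lem:rd}(b), indices by the hypothesis on $E$, and applications by the definition of $\Vdash$. The cases for $T[\varphi]$ and $\varphi$ follow the equations above.

The value of $\lambda A.M$ is $\fn{clo}(E,M)$. Applying it to $W\Vdash u$ leads to $\pr{ev}(W\cons E,M)$. By induction this has a unique derivation, whose result realises $\den M(u\cons\vec t\,)$. That expression is $\beta$-equal to $(\den{\lambda A.M}\vec t\,)\,u$.

For $\Pi A.T$, the first two atoms of \eqref{cl:pi} uniquely give $\sigma=A^-$ and the code and shape of $u=\nf(\den A\vec t\,)$.
For any ground $S'$, take a fresh $x:\sigma$ with label $\fn{bv}(S')$. By induction, the last evaluation has a unique result, which carries the code and shape of $v=\nf(\den T(x\cons\vec t\,))$.
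This shape is independent of $S'$, so exactly one choice succeeds, namely $S'=\shape(v)$. The head then carries the code and shape of $\Pi x{:}u.v$.
\end{proof}

Let $\Gamma$ be well-formed. By Lemma~\ref{lem:split}, $\pr{env}(\Gamma)\Downarrow E$, where $E$ lists the neutral values of variables $\vec x$ of types $\Gamma^-$. Their labels $\fn{fv}(\Gamma')$ are distinct, since the lists $\Gamma'$ have different lengths.
For a delayed type $T$ with $\Gamma^-\vdash T:o$, Lemma~\ref{lem:ev} now gives
\begin{equation}\label{eq:norm}
\pr{norm}(\Gamma,T)\Downarrow\fn{val}(o,\code(u),\shape(u)),\qquad\text{where }u=\nf(\den T\vec x).\tag{IV}
\end{equation}
By Lemma~\ref{lem:code}, two such types $T,T'$ give the same result if and only if $\overline T\approx\overline{T'}$.

As in \cite{FKH}, proof terms can be interpreted as expressions of LF.

\begin{definition}[Interpretation of Proof Terms]
\begin{align*}
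\transl{\kappa_{\rm nil}}&=\fn{nil} & \transl{\kappa_{\rm cons}\,\delta\,\delta'}&=\transl{\delta'}\cons\transl\delta & \transl{\kappa_\lambda\,\delta\,\delta'}&=\lambda\transl\delta.\transl{\delta'}\\
\transl{\kappa_0}&=0 & \transl{\kappa_{\fn s}\,\delta}&=\transl\delta+1 & \transl{\kappa_\Pi\,\delta\,\delta'}&=\Pi\transl\delta.\transl{\delta'}\\
\transl{\kappa_c}&=c,\ \ \transl{\kappa_a}=a & \transl{\kappa_{\rm proper}\,\delta\,\delta'}&=\transl\delta & \transl{\kappa_{\mathbf p\text{-elim}}\,\delta\,\delta'\cdots}&=\transl\delta\,\transl{\delta'}
\end{align*}
\end{definition}

\begin{lemma}[Typing]\label{lem:typing}
Let $\Gamma$ be well-formed and let $X$ be any ground first-order term.
Some atom $\pr{term}(\Gamma,X,T)$ is derivable if and only if $X$ is an LF term with $\Gamma\vdash X:Y$ for some $Y$.
In that case $\pr{term}(\Gamma,X)\Downarrow T$, where $\overline T=Y$ and $\Gamma^-\vdash T:o$, and the proof term is interpreted as $X$.
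The same holds for $\pr{type}$ and LF types.

For any ground $\Gamma$, the atom $\pr{ctx}(\Gamma)$ is derivable if and only if $\Gamma$ is a well-formed context. The derivation is then unique, and its proof term is interpreted as $\Gamma$.
\end{lemma}
\begin{proof}
We prove the first part by induction on the size of $X$, for all $\Gamma$. At most one clause applies to $X$. If none does, no rule of Figure~\ref{fig:lf} does either. The clauses for constants and indices restate the rules.

Once the claim holds for $A$, Lemma~\ref{lem:split} shows that $\pr{proper}(\Gamma,A)$ is derivable exactly when $\Gamma\vdash A:\ty$, and then uniquely, because $\ty$ is the only kind with erasure $o$.
In that case $A\cons\Gamma$ is well-formed, so the induction hypothesis applies to the second premise of $\kappa_\lambda$ and of $\kappa_\Pi$. This settles abstractions and products.

Let $X=X'\,N$. The first two premises of $\kappa_{\mathbf p\text{-elim}}$ are derivable exactly when $X'$ and $N$ are well-formed. They then uniquely give $T$ and $T'$ with $\Gamma\vdash X':\overline T$ and $\Gamma\vdash N:\overline{T'}$.
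The third premise is derivable exactly when $\overline T$ is a product, and uniquely gives $D$ and $U$ with $\overline T=\Pi\overline D.\overline U$.
By \eqref{eq:norm}, the last two are derivable with a common $V$ exactly when $\overline D\approx\overline{T'}$, again uniquely.
These are the premises of the application rule, and $\overline{U[\fn{sub}\,N]}=\overline U\{N\}$. By Lemma~\ref{lem:erase}, $N$ has the simple type $\overline D^{\,-}$, so $U[\fn{sub}\,N]$ is simply typed.

The statement on $\pr{ctx}$ follows by induction on $\Gamma$.
\end{proof}

\begin{theorem}[Soundness, Completeness and Uniqueness]\label{thm:main}
Let $\sig$ be a well-formed signature and $(\Gamma,M)$ a refinement problem. Resolve $G_{\Gamma,M}$ against $P_\sig$, with any selection rule.
\begin{enumerate}
\item If a trace succeeds with answer $\theta$ and proof term $(\delta_1,\delta_2,\delta_3)$, then $\theta G_{\Gamma,M}$ is ground and $\theta$ restricts to a solution. Moreover
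\[
\theta\Gamma=\transl{\delta_1},\qquad\theta M=\transl{\delta_2},\qquad\theta\Gamma\vdash\theta M:\overline{\theta T},
\]
and $\theta V$ carries the code of the normal form of $\overline{\theta T}$.
\item Every solution is obtained in this way from exactly one successful trace.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Take any ground instance of $\theta G_{\Gamma,M}$. By Lemma~\ref{lem:lift}, it has a derivation with the given proof term.
By Lemma~\ref{lem:typing}, its context and term are well-formed and equal to $\transl{\delta_1}$ and $\transl{\delta_2}$.
By that lemma and \eqref{eq:norm}, they determine the instances of $T$ and $V$, with the stated properties.
So $\theta G_{\Gamma,M}$ has only one ground instance, and is therefore ground. Each metavariable occupies a type or term position of a well-formed expression, so it receives a type or term as required.

(2) Let $\rho$ be a solution. By Lemma~\ref{lem:typing} and \eqref{eq:norm}, exactly one ground instance of the goal that extends $\rho$ is derivable, and it has exactly one derivation.
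Lemma~\ref{lem:lift} gives a successful trace with this proof term. Its answer is ground by (1), so it extends $\rho$.
Any other successful trace whose answer extends $\rho$ records the same proof term, and is thus the same trace.
\end{proof}

In particular, breadth-first search lists all solutions without repetition.
If only $\beta$-normal values are wanted, one can add to the goal, for each metavariable, an atom whose clauses transcribe an unambiguous grammar of $\beta$-normal expressions. The bijection then restricts to those solutions.

\begin{example}
In the trace for the solution of Example~\ref{ex:prob}, the proof term that derives the type of $?_b$ is
$\kappa_{\pr{term}\text{-elim}}\,(\kappa_{\pr{term}\text{-elim}}\,\kappa_q\,\kappa_0\cdots)\,\kappa_0\cdots$. Its interpretation is $q\,0\,0$.
No successful trace has $\kappa_0$ in its place, because the two codes compared in Example~\ref{ex:goal} would then differ.
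\end{example}

When nothing is missing, the program is a deterministic type checker.

\begin{proposition}[Termination]\label{prop:term}
If $(\Gamma,M)$ has no metavariables, then the search tree of $G_{\Gamma,M}$ under leftmost selection is a single finite path.
\end{proposition}
\begin{proof}
The predicates $\pr{ctx}$ and $\pr{proper}$ have no outputs, $\pr{split}$ and $\pr{rd}$ have their last two arguments as outputs, and all others have their last. The remaining arguments are inputs.
Call a term \emph{ready} if its variables occur only below $\fn{bv}$. Substitution preserves readiness.

No clause head contains $\fn{bv}$. A variable that occurs in an input of a body atom, other than below $\fn{bv}$, also occurs in an input of the head or an output of an earlier body atom. A variable in an output of the head occurs in an input of the head or an output of the body.
By induction along the trace, selected atoms have ready inputs and solved atoms have ready outputs. The heads of different clauses for a predicate clash in an input, so at most one of them unifies with a selected atom. The tree is thus a path.

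A $\pr{norm}$ atom is selected only after the typing atoms before it have succeeded. By Lemmas~\ref{lem:split} and~\ref{lem:typing}, its inputs are then uniquely determined, hence ground, and are simply typed.
With a fresh output it has a successful trace by \eqref{eq:norm}, so its path is finite. Instantiating the output can only shorten that path.
The predicates of the first two groups terminate by structural recursion on a ground argument.
\end{proof}

\section{The Length of Resolution Traces}\label{sec:bounds}

We now count the nodes of derivations. A value of order $0$ is already a finished code, so using it twice repeats no work. Only functions cause repeated work, and each further order costs one exponential.

Fix $d\ge0$ and $m\ge1$. Until Theorem~\ref{thm:upper}, all simple types considered have at most $m$ symbols. For positive integers put
\[
\tw{y_1}=y_1,\qquad\tw{y_1,y_2,\dots,y_j}=y_1\cdot2^{\tw{y_2,\dots,y_j}}.
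\]
This number does not decrease when entries are increased or appended. Since $2^a+2^b\le2^{a+b}$ for $a,b\ge1$, induction on the length of $y$ gives
\begin{equation}\label{eq:add}
\tw{y,s}+\tw{y,t}\le\tw{y,s+t}\qquad\text{and}\qquad s\le\tw{y,s}.\tag{V}
\end{equation}
We use these inequalities without further mention.

A \emph{profile} is a tuple $y=(y_1,\dots,y_d)$ with all entries at least $2m$. Profiles are ordered entrywise.
For $1\le j\le d$, let $y\oplus_js$ be $y$ with $y_j$ replaced by $\tw{y_j,\dots,y_d,s}$, and let $y\oplus_0s=y$. Then
\begin{equation}\label{eq:absorb}
\tw{y,s}+\tw{y\oplus_js,\,t}\le\tw{y,s+t+1}.\tag{VI}
\end{equation}
For $j=0$ this follows from \eqref{eq:add}. For $j\ge1$, the part of the second tower that starts at position $j$ is
\[
y_j\cdot2^{\tw{y_{j+1},\dots,y_d,s}+\tw{y_{j+1},\dots,y_d,t}}\le\tw{y_j,\dots,y_d,s+t}.
\]
So both summands are at most $\tw{y,s+t}$. As $d\ge1$, raising the last entry by one at least doubles this number.

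\begin{definition}[Cost]
Let $V$ be a value of type $\sigma_1\to\dots\to\sigma_k\to o$, and let $\vec W$ be values of types $\sigma_1,\dots,\sigma_k$.
Then $\cost(V;\vec W)$ is the total size of the $k$ derivations for $\pr{ap}$ that apply $V$ to $\vec W$ in turn.
If $\pr{ev}(E,X)\Downarrow V$, then $\cost(E,X;\vec W)$ is the size of that derivation plus $\cost(V;\vec W)$.
\begin{itemize}
\item Values of order $0$ are \emph{$y$-small}. A value $V$ of order $j$, with $1\le j\le d$, is \emph{$y$-small} if $\cost(V;\vec W)\le\tw{z_1,\dots,z_{j-1},y_j}$ for all profiles $z\ge y$ and all $z$-small $\vec W$.
\item A value $V$ of order at most $d+1$ is \emph{$(y,s)$-bounded} if $\cost(V;\vec W)\le\tw{z,s}$ for all profiles $z\ge y$ and all $z$-small $\vec W$.
\end{itemize}
\end{definition}

Both properties persist when $y$ or $s$ grows. By induction on $j$, whether a value of order $j$ is $y$-small depends only on $y_1,\dots,y_j$.

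\begin{lemma}\label{lem:small}
\begin{enumerate}
\item[\textup{(a)}] A $y$-small value is $(y,1)$-bounded.
\item[\textup{(b)}] A $(y,s)$-bounded value of order $j\le d$ is $(y\oplus_js)$-small.
\item[\textup{(c)}] For every profile $y$, a neutral value is $y$-small if its order is at most $d$, and $(y,2m)$-bounded if its order is at most $d+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
All claims are trivial at order $0$, so let the order be $j\ge1$.

(a) For $z\ge y$ we have $\tw{z_1,\dots,z_{j-1},y_j}\le\tw{z,1}$.

(b) Let $z\ge y\oplus_js$ and let $\vec W$ be $z$-small. These values have order below $j$, so they are also small for $z'=(z_1,\dots,z_{j-1},y_j,\dots,y_d)\ge y$. The cost is at most $\tw{z',s}=\tw{z_1,\dots,z_{j-1},(y\oplus_js)_j}$.

(c) We use induction on $j$. Reading back a value $W$ of type $\sigma$ takes at most $|\sigma|$ nodes for $\pr{rd}$, plus $\cost(W;\vec Z)$ for certain neutral values $\vec Z$. Hence a neutral value $V$ has
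\[
\cost(V;\vec W)\le m+\textstyle\sum_i\cost(W_i;\vec Z_i),
\]
with at most $m$ summands. If $j=1$, the summands vanish. If $j\ge2$ and $\vec W$ is $z$-small, then the $\vec Z_i$ are $z$-small by induction, so each summand is at most $\tw{z_1,\dots,z_{j-1}}$.
In both cases the cost is at most $\tw{z_1,\dots,z_{j-1},2m}$. This gives both claims.
\end{proof}

\begin{lemma}[Cost of Evaluation]\label{lem:cost}
Let $X$ be a simply typed term or type such that $X$, and all arguments and abstractions in $X$, have order at most $d+1$.
Let $k\ge2m$, and let $E$ be an environment for $X$ whose entries are neutral or $(y,k)$-bounded. Then
\[
\cost(E,X;\vec W)\le\tw{y,2k|X|}\qquad\text{for all $y$-small }\vec W.
\]
Consequently, evaluating $X$ takes at most $\tw{y,2k|X|}$ nodes, and its value is $(y,2k|X|)$-bounded.
\end{lemma}
\begin{proof}
The first consequence follows by taking neutral $\vec W$. The second follows because the hypothesis on $E$ persists for $z\ge y$. We prove the inequality by induction on $X$, for all $y$ and $E$.

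\emph{Case $X=\lambda A.M$.} The cost is $2+\cost(W_1\cons E,M;W_2,\dots)$. The new entry is $(y,k)$-bounded by Lemma~\ref{lem:small}(a), so the cost is at most $\tw{y,2+2k|M|}$.

\emph{Case $X=\Pi A.B$.} Erasing $A$ takes at most $m$ nodes, and $B$ is evaluated with one more neutral entry. The cost is at most $\tw{y,1+m+2k|A|+2k|B|}$.

\emph{Case $X$ is an index whose entry is not neutral.} The cost is at most $|X|+\tw{y,k}$.

\emph{Case $X=h\,N_1\cdots N_p$, where $p\ge0$ and $h$ is a constant or an index with a neutral entry.}
Each $N_i$ is evaluated and read back once. Together with one node for $\pr{ev}$ and one for $\pr{ap}$, this takes at most $2+m+\cost(E,N_i;\vec Z_i)$ nodes. The $\vec Z_i$ are neutral of order at most $d$, hence $y$-small.
The value of $X$ is neutral, so Lemma~\ref{lem:small}(c) bounds its application to $\vec W$. The total is at most
\[
\bigl\langle y,\;|h|+2m+\textstyle\sum_i(2+m+2k|N_i|)\bigr\rangle.
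\]
We conclude from $|h|+2m\le2k|h|$ and $2+m\le2k$.

\emph{Case $X=M\,N$, where the head of $X$ is an abstraction or an index whose entry is not neutral.}
The head has order at most $d+1$. Hence so has $M$, and $N$ has some order $j\le d$. Put $s=2k|N|$ and $t=2k|M|$.
By induction, evaluating $N$ takes at most $\tw{y,s}$ nodes and gives a $(y,s)$-bounded value $W$. By Lemma~\ref{lem:small}(b), $W$ is $(y\oplus_js)$-small.
The induction hypothesis for $M$ at this larger profile gives $\cost(E,M;W,\vec W)\le\tw{y\oplus_js,t}$. By \eqref{eq:absorb}, the total is at most
\[
1+\tw{y,s}+\tw{y\oplus_js,t}\le\tw{y,s+t+2}\le\tw{y,2k|X|}.\qedhere
\]
\end{proof}

Delayed types need one more argument, since they may substitute terms of order $d+1$. We shall see that such a term is only substituted into a declared type, never into another substituted term.

\begin{theorem}[Length of Traces]\label{thm:upper}
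There is an absolute constant $C$ with the following property. Let $\rho$ be a solution of $(\Gamma,M)$ over a well-formed signature $\sig$. Let $n=|\sig|+|\rho\Gamma|+|\rho M|$, and let $r$ be the rank of $(\sig,\rho\Gamma,\rho M)$.
Then, with any selection rule, the trace that computes $\rho$ has at most $\exp_{r-1}(Cn^4)$ steps.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:lift}, it suffices to bound the unique derivation. Put $d=r-1$ and $m=2n$. By induction, a subexpression $X$ of the triple has a simple type of size at most $|X|+n\le m$.

\emph{Step 1: the delayed types that occur.}
A \emph{core} is $\ty$, or a type or kind occurring in the triple. Below, $N$ ranges over arguments occurring in the triple. Define two classes inductively.
\begin{itemize}
\item Cores are \emph{$j$-flat} for every $j$. If $T$ is $j$-flat, so is $T[\fn{up}^j\,\fn{sh}]$. If $T$ is $(j+1)$-flat, then $T[\fn{up}^j(\fn{sub}\,N)]$ is $j$-flat.
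\item Anything $j$-flat is \emph{tame}. If $T$ is tame, so are $\Pi A.T$ for a core $A$, and $T[\fn{up}^i(\fn{sub}\,N)]$ for $N$ of order at most $d$.
\end{itemize}
We call each constructor placed around the core a \emph{wrapper}.
Suppose $\pr{split}(T)\Downarrow(D,U)$. By induction on $T$, if $T$ is $j$-flat, then $D$ is $j$-flat and $U$ is $(j+1)$-flat. Likewise, if $T$ is tame, so are $D$ and $U$.

Let $T$ be the delayed type or kind inferred for a subexpression $X$ of $\rho\Gamma$ or $\rho M$. We claim that $T$ is tame, and that it is $0$-flat if the head of $X$ is a constant or an index.
We argue by induction on $X$; only applications $X'\,N$ need comment.
If the head is a constant or an index, then $U$ is $1$-flat, so $U[\fn{sub}\,N]$ is $0$-flat.
Otherwise the head is an abstraction of order at most $d+1$. Then $N$ has order at most $d$, so $U[\fn{sub}\,N]$ is tame.

Each typing clause adds at most one wrapper, and at most one $\fn{up}$ to each existing wrapper. So every type passed to $\pr{norm}$ is tame and has at most $n$ wrappers, each with at most $n$ occurrences of $\fn{up}$.

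\emph{Step 2: flat types.}
Call a value \emph{$y$-light} if it is neutral or $y$-small. Put
\[
k_1=4mn,\qquad k_2=2k_1n,\qquad b=k_1+m+n+3.
\]
By Lemma~\ref{lem:cost} with $k=2m$, evaluating an argument, or a core type of simple type $o$, in a $y$-light environment takes at most $\tw{y,k_1}$ nodes and gives a $(y,k_1)$-bounded value.

Let $T$ be a $j$-flat type with $w$ wrappers. Let the first $j$ entries of $E$ be neutral or $(y,k_1)$-bounded, and the others $y$-light. We claim that evaluating $T$ in $E$ takes at most $\tw{y,k_2+wb}$ nodes.
For a core this is Lemma~\ref{lem:cost} with $k=k_1$.
A wrapper takes $j+2$ nodes. It either deletes the first light entry, or evaluates $N$ in the light part of $E$ and inserts the $(y,k_1)$-bounded result behind the first $j$ entries.
In both cases the induction hypothesis applies to the new environment, and the extra cost is at most $\tw{y,b}$.

\emph{Step 3: tame types.}
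We claim the same bound $\tw{y,k_2+wb}$ for a tame type with $w$ wrappers in a $y$-light environment, for every profile $y$. Flat types were treated in Step~2.
A wrapper $\Pi A$ takes at most $1+m+\tw{y,k_1}$ nodes and adds a neutral entry.
A wrapper $[\fn{up}^i(\fn{sub}\,N)]$, with $N$ of order $j\le d$, yields a $(y\oplus_jk_1)$-light environment by Lemma~\ref{lem:small}(b). By induction and \eqref{eq:absorb}, the cost is then at most
\[
i+2+\tw{y,k_1}+\tw{y\oplus_jk_1,\;k_2+(w-1)b}\le\tw{y,k_2+wb}.
\]

\emph{Step 4: summation.}
The derivation has $O(n)$ nodes for $\pr{ctx}$, $\pr{proper}$, $\pr{term}$ and $\pr{type}$. Their premises for $\pr{split}$ and $\pr{er}$ take $O(n)$ nodes each.
There are $O(n)$ atoms for $\pr{norm}$. Each spends $O(n)$ nodes on $\pr{env}$, and then evaluates a tame type in an environment of neutral values.
Take $y=(g,\dots,g)$ with $g=2m$. Since $k_2+nb=O(n^3)$, the total is at most $\tw{y,s}$ for some $s=O(n^4)$, with constants independent of $d$.
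Finally, $g2^a+2g\le2^{a+2g}$ for $a\ge1$. Applying this $d$ times gives $\tw{y,s}+2g\le\exp_d(s+2g)$.
\end{proof}

\begin{corollary}
Given a well-formed $\sig$ and a metavariable-free pair $(\Gamma,M)$ such that $(\sig,\Gamma,M)$ is simply typed of rank $1$, resolution decides in polynomial time whether $\Gamma$ and $M$ are well-formed.
\end{corollary}
\begin{proof}
Follow the single path of Proposition~\ref{prop:term} for $Cn^4$ steps, and accept if it has succeeded by then. When terms are kept as graphs, each step takes polynomial time \cite{PW}.
\end{proof}

To state the lower bounds, consider any translation of signatures and problems to Horn programs and goals of polynomial size.
We say that it \emph{returns normal types} if each answer contains a first-order term representing the normal form of the inferred type, in which nested applications are represented by strictly nested subterms.
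Named syntax, nameless syntax and our codes all meet this condition.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Consider a polynomial-size translation that returns normal types.
\begin{enumerate}
\item For each fixed $r\ge2$ there are well-formed $\beta$-normal triples of rank $r$ and size $O(k)$ on which every successful trace has at least $\exp_{r-1}(k)/k^{O(1)}$ steps.
\item If the normal type is returned with de Bruijn indices, there are such triples of rank $1$ and size $O(k^2)$ on which every successful trace has at least $2^k/k^{O(1)}$ steps.
\end{enumerate}
\end{theorem}
\begin{proof}
Unification on term graphs merges nodes and creates none \cite{PW}. After $\ell$ steps with a program $P$ and a goal $G$, the answer therefore has at most $|G|+\ell|P|$ distinct subterms. It suffices to exhibit normal types with many distinct subterms. We use the empty context and the constants $\iota,p,q,l$ of Section~\ref{sec:intro}.

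(1) Put $A_0=\iota$ and $A_{j+1}=A_j\to A_j$. Declare constants $f_0:A_0$, $f_1:A_1$ and
\[
c_k:\Pi f_r{:}A_r\dots\Pi f_2{:}A_2.\;p\,\bigl(f_r^k(f_{r-1})\,f_{r-2}\cdots f_0\bigr),
\]
where $f_r^k(f_{r-1})$ denotes $k$ nested applications of $f_r$.
Let $\underline2_j=\lambda f{:}A_{j-1}.\lambda x{:}A_{j-2}.\,f\,(f\,x)$ and $M=c_k\,\underline2_r\cdots\underline2_2$. The rank is $r$.
The Church numeral $a$ applied to the numeral $2$ is the numeral $2^a$. So the type of $M$ has the normal form $p\,(f_1^{\,N}(f_0))$ with $N=\exp_{r-1}(k)$, and its representation has at least $N$ distinct subterms.

(2) Put $N_k=q\,x_1\,(q\,x_2\,(\cdots x_k))$ and $N_{i-1}=f\,(l\,(\lambda x_i{:}\iota.\,N_i))$. Declare $c_k:\Pi f{:}\iota\to\iota.\;p\,N_0$, and let
\[
M=c_k\,\bigl(\lambda x{:}\iota.\;q\,x\,(l\,(\lambda y{:}\iota.\,x))\bigr).
\]
The rank is $1$. Each use of $f$ makes two copies of its argument, one of them under an extra binder.
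Thus, for each $i=2,\dots,k$ independently, a copy of $N_k$ in the normal type may or may not have an extra binder between those of $x_{i-1}$ and $x_i$. The indices in the copy reveal these choices, so there are $2^{k-1}$ distinct copies.
\end{proof}

By Theorem~\ref{thm:upper}, our program returns the code of the normal type in part (2) after polynomially many steps.

\section{Related and Future Work}\label{sec:rel}

The formulation of refinement as first-order proof-relevant resolution, and the interpretation of proof terms as LF terms, are due to Farka, Komendantskaya and Hammond \cite{FKH}.
We keep their clause-per-rule design, but replace their clauses for shifting, substitution and equality. Our theorems are about the new program, not about theirs.

Completeness of search for dependent types is not new in itself.
Felty and Miller \cite{FeltyMiller}, and Snow, Baelde and Nadathur \cite{SBN}, translate LF soundly and completely into hereditary Harrop formulae, where binding and conversion are left to the logic.
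Dowek \cite{DowekSynth} and Mu\~noz \cite{Munoz} give complete synthesis methods, and Norman and Avigad \cite{NA} give a sound and complete solver for inhabitation and unification.
Since Horn clauses are Turing complete, any of these could be simulated by some logic program.
What we add is a direct first-order program that covers missing types as well as terms, has one trace per solution, and has traces of optimal tower height in the sense of Theorem~\ref{thm:lower}. To our knowledge, no earlier translation comes with such bounds.

Several ingredients are borrowed. The evaluator is a first-order form of normalisation by evaluation \cite{BS}, and delayed types use Lescanne's explicit substitutions \cite{Lescanne}.
Choosing a bound name canonically from its scope appears in the work of Sato and Pollack \cite{SP}. Axelsson and Claessen \cite{AC} compute numerical names circularly in a lazy language; using shapes lets unification do this with no arithmetic.
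Condoluci, Accattoli and Sacerdoti Coen \cite{CAS} compare shared $\lambda$-terms in linear time, by a first-order check on skeletons followed by a check on variables. With our codes, one unification performs both checks.
Tower bounds for simply typed reduction, and the use of Church numerals to attain them, are classical \cite{Statman,Beckmann}. Lemma~\ref{lem:cost} is a bound of this kind for an evaluator that shares normal forms.

Two questions remain. First, Theorem~\ref{thm:lower} applies to translations that return the normal type, and we do not determine the best bound without that requirement.
Second, Theorem~\ref{thm:main} holds for every selection rule, so it leaves room for rules that let equality constraints prune the search early. We have not implemented the program or studied such rules.

\section{Conclusion}\label{sec:concl}

Over a well-formed LF signature, first-order proof-relevant resolution captures refinement exactly: each successful trace yields a solution, and each solution has one trace.
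Naming bound variables by the shapes of their scopes reduces the comparison of evaluated types to unification.
As a result, traces are polynomial in the size of the signature and the solved problem at rank $1$. Each further rank adds one exponential, which is unavoidable for polynomial-size translations that return the normal type.

\end{document}
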